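# Generic convergence of projected subgradient methods for paraconvex optimization: the threshold $\nu=1-2/n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, except for one endpoint, when a generic linear perturbation forces projected subgradient methods to converge on $\nu$-paraconvex functions of $n$ variables. If $\nu>1-2/n$, then for almost every $v$, every bounded run on $f-\langle v,\cdot\rangle$ converges to a single stationary point, provided the step-sizes satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^{1+\nu}<\infty$. For the unnormalized method this remains true, almost surely, under martingale noise of bounded variance. No error bound, Kurdyka–Łojasiewicz inequality, definability or good initialization is assumed. The proof uses the planar Kakeya estimate. If $0<\nu<1-2/n$, the conclusion is false. We construct a coercive, continuously differentiable $\nu$-paraconvex function on which, for almost every small $v$, the noiseless methods with step-sizes $1/(k+1)$ oscillate forever from an open set of starting points.

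**Keywords.** Paraconvex functions, projected subgradient methods, generic convergence, Kakeya sets, Morse–Sard property.

**Mathematics Subject Classification.** 90C26, 49J52, 65K05, 28A75.

## 1 Introduction

On a convex problem that has a solution, the projected subgradient method (PSM) with suitable diminishing steps produces a convergent sequence. Without convexity, bounded iterates may keep moving along a continuum of stationary points. This happens for gradient trajectories of $C^\infty$ functions [1], and for subgradient sequences of Lipschitz functions satisfying the Kurdyka–Łojasiewicz (KL) inequality [19].

We study this question for the problem
$$\min_{x\in X} f(x),$$
where $X\subseteq\mathbb R^n$ is closed and convex and $f$ is $\nu$-paraconvex in the sense of Rolewicz [22]. That is, for some $\nu\in(0,1]$ and $\rho>0$,
$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+\rho\min\{t,1-t\}\|x-y\|^{1+\nu},\qquad t\in[0,1]. \tag{1.1}$$
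The case $\nu=1$ is weak convexity.

Rahimi, Ghaderi, Moreau and Ahookhosh [18] developed PSMs for this class. They assume a Hölderian error bound of order greater than $1/(1+\nu)$ and a starting point in a tube around the solution set, and they estimate the distance of the iterates to that set. Without an error bound, rates for stationarity measures are known for weakly convex functions [8] and paraconvex functions [11]. Stationarity of cluster points is known in the weakly convex case [15]. These results do not give convergence of the iterates. Recent theorems that do give it require a definable objective [4, 14].

A classical way to remove degenerate behavior is to replace $f$ by
$$f_v:=f-\langle v,\cdot\rangle$$
with a small random *tilt* $v$ [23]. For $C^2$ functions, Sard's theorem then makes all critical points isolated. For definable functions, tilting underlies the results of [2, 9]. For weakly convex functions, Minty's parametrization [16] and the area formula show that almost every tilt has countably many stationary points.

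None of these arguments applies to a general paraconvex function with $\nu<1$. Indeed, the stationary values of $f_v$ can fill an interval for every $v$ in a cube (Example 5.4). We show that tilting nevertheless forces convergence in an explicit range of exponents, and that this range cannot be enlarged except possibly at its endpoint.

### 1.1 Contribution

(i) **Generic structure of stationary sets.** If $\nu>1-2/n$, then for almost every $v$ there is no nontrivial continuum of stationary points on which $f_v$ is constant (Theorem 3.4). A dimension count reaches only $\nu>1-1/n$. To go further, we map the continua belonging to nearby tilts onto planar segments with different slopes and apply the Kakeya estimate of Davies [7] and Córdoba [6].

(ii) **Convergence of PSMs without error bounds.** If $\nu>1-2/n$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^{1+\nu}<\infty$, then for almost every tilt every bounded run converges to a stationary point (Theorem 4.2). This covers the normalized method of [18], the unnormalized method and, almost surely, its stochastic version. In the plane it applies to every paraconvex function. To our knowledge, for $\nu<1$ and $n\ge2$ it is new even for functions with Hölder continuous gradient.

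(iii) **Sharpness.** If $0<\nu<1-2/n$, convergence with step-sizes $1/(k+1)$ can fail for almost every small tilt, from a fixed open set of starting points (Theorem 5.1). The construction is self-similar, in the spirit of Whitney's example [24]. Its new ingredient is a network of valleys that routes the iterates according to successive digits of the tilt.

### 1.2 Organization

Section 2 collects notation and known facts. Section 3 studies stationary sets, and Section 4 proves the convergence theorems. Section 5 contains the counterexamples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $|E|$ for Lebesgue measure and $e_i$ for the coordinate vectors. The Clarke subdifferential is $\partial f$ [5], and $N_X$ and $\operatorname{proj}_X$ are the normal cone and the projection. A *continuum* is a nonempty compact connected set, and a *box* is a product of nondegenerate compact intervals. A function is $C^{1,\nu}$ if its gradient is $\nu$-Hölder continuous.

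### 2.2 Known facts

**Fact 2.1** ([12], [18, Section 3]). A function satisfying (1.1) on an open convex set is locally Lipschitz there, and
$$f(y)\ge f(x)+\langle\zeta,y-x\rangle-\rho\|y-x\|^{1+\nu},\qquad \zeta\in\partial f(x). \tag{2.1}$$
The sum of a convex function and a $C^{1,\nu}$ function is $\nu$-paraconvex.

**Fact 2.2** ([21, Theorem 6.3]). The gradient of $\|\cdot\|^{1+\nu}$ is $\nu$-Hölder with constant $2^{1-\nu}(1+\nu)$. Hence
$$\|a-b\|^{1+\nu}\le\|a\|^{1+\nu}-(1+\nu)\|a\|^{\nu-1}\langle a,b\rangle+2\|b\|^{1+\nu},$$
where the middle term is zero if $a=0$.

**Fact 2.3** ([20]). Let $V_k,a_k,b_k$ be nonnegative adapted random variables with $\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-a_k+b_k$. Almost surely on $\{\sum b_k<\infty\}$, the sequence $V_k$ has a finite limit and $\sum a_k<\infty$.

**Fact 2.4** ([17]). If $\{x_k\}\subset\mathbb R^n$ is bounded and $\|x_{k+1}-x_k\|\to0$, then its cluster points form a continuum.

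## 3 Generic properties of paraconvex functions

The following assumption is in force in Sections 3 and 4.

**Assumption 3.1.** The set $X\subseteq\mathbb R^n$ is nonempty, closed and convex. The function $f$ is $\nu$-paraconvex with constant $\rho$ on an open convex set containing $X$.

Define
$$\mathcal G:=\{(x,v): x\in X,\ v\in\partial f(x)+N_X(x)\},\qquad \mathcal G_R:=\mathcal G\cap[-R,R]^{2n}.$$
We call $x$ *stationary* for $f_v$ if $(x,v)\in\mathcal G$. The map $\partial f$ is locally bounded, and both $\partial f$ and $N_X$ have closed graphs. Hence $\mathcal G$ is closed and $\mathcal G_R$ is compact.

We allow a separate exponent $\nu_i\in(0,1]$ in each coordinate, and work with the inequality
$$f(y)\ge f(x)+\langle v,y-x\rangle-\rho\sum_{i=1}^n|y_i-x_i|^{1+\nu_i},\qquad (x,v)\in\mathcal G,\ y\in X. \tag{3.1}$$
By (2.1), it always holds with $\nu_1=\dots=\nu_n=\nu$. For $h\in(0,1)$ put
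$$\delta_i:=h^{1/(1+\nu_i)},\qquad \varepsilon_i:=h/\delta_i,\qquad \vartheta_i:=\frac{1-\nu_i}{1+\nu_i},$$
so that $\varepsilon_i/\delta_i=h^{-\vartheta_i}\ge1$. In this section, $C$ denotes constants depending only on $n,\rho,R$.

### 3.1 Two covering estimates

The first estimate is Minty's change of variables, applied at a fixed scale.

**Lemma 3.2 (Cells).** Suppose (3.1) holds. Then $\mathcal G_R$ can be partitioned into at most $C\prod_i\delta_i^{-1}$ sets, called *cells*, such that any two points $(x,v),(y,u)$ of one cell satisfy
$$|x_i-y_i|\le C\delta_i,\qquad |v_i-u_i|\le C\varepsilon_i,\qquad i=1,\dots,n.$$

*Proof.* Map $(x,v)$ to the vector with coordinates $x_i/\delta_i+v_i/(8\rho\varepsilon_i)$. Take as cells the preimages of the cubes of the unit grid. The bound on their number follows from $\varepsilon_i\ge\delta_i$.

For two points of one cell, put $a_i=(x_i-y_i)/\delta_i$ and $b_i=(v_i-u_i)/(8\rho\varepsilon_i)$. Then $\|a+b\|^2\le n$. Adding two instances of (3.1) gives
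$$\langle a,b\rangle=\frac{\langle x-y,v-u\rangle}{8\rho h}\ge-\frac14\sum_i|a_i|^{1+\nu_i}\ge-\frac14\big(n+\|a\|^2\big).$$
Hence $\frac12\|a\|^2+\|b\|^2\le\frac32n$. ∎

The second estimate is Córdoba's $L^2$ argument [6], which we include for completeness.

**Lemma 3.3 (Planar Kakeya estimate).** Let $\eta,\delta\in(0,1]$. Let $\ell_1,\dots,\ell_N$ be affine functions on $\mathbb R$ with $\delta$-separated slopes in $[0,1]$, and let $I_1,\dots,I_N$ be intervals of length $\eta$. The strips $T_j=\{(s,y):s\in I_j,\ |y-\ell_j(s)|\le\delta\}$ satisfy
$$\Big|\bigcup_jT_j\Big|\ge \frac{c\,\eta^2N\delta}{\log(e/\delta)}$$
with an absolute constant $c>0$.

*Proof.* Order the strips by slope. Then $|T_j|=2\eta\delta$, and $|T_i\cap T_j|\le4\delta/|i-j|$ for $i\ne j$. Since $N\le1+1/\delta$, we obtain $\int(\sum_j\mathbf 1_{T_j})^2\le10N\delta\log(e/\delta)$. The Cauchy–Schwarz inequality
$$(2N\eta\delta)^2\le\Big|\bigcup_jT_j\Big|\int\Big(\sum_j\mathbf 1_{T_j}\Big)^2$$
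completes the proof. ∎

### 3.2 Stationary continua under generic tilts

Call $v$ *exceptional* if there is a continuum with more than one point, consisting of stationary points of $f_v$, on which $f_v$ is constant.

**Theorem 3.4 (Exceptional tilts).** If $\nu>1-2/n$, the exceptional tilts form a Lebesgue null set. More generally, this is true whenever (3.1) holds and
$$\sum_{l\ne i}\vartheta_l<1\qquad\text{for every } i. \tag{3.2}$$

*Proof.* For equal exponents, (3.2) reads $(n-1)(1-\nu)<1+\nu$, which is equivalent to $\nu>1-2/n$. It therefore suffices to prove the general statement.

*Step 1: reduction.* Fix $R$, a coordinate $i$ and $\eta\in(0,1]$. Let $E$ be the set of $v$ for which there are a number $c_v$ and a closed interval $I_v$ of length $\eta$ with
$$I_v\subseteq\{x_i:\ (x,v)\in\mathcal G_R,\ f_v(x)=c_v\}. \tag{3.3}$$
Compactness of $\mathcal G_R$ and continuity of $f$ show that $E$ is compact.

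A continuum with more than one point projects onto a nondegenerate interval of some coordinate axis. Thus countably many sets $E$ cover all exceptional tilts. It remains to prove $|E|=0$, and we may take $i=1$.

*Step 2: passage to the plane.* Write $v=(v_1,v')$. Fix $v'$ and an interval $J=[s_0,s_0+\varepsilon_1)$, and put $v^0=(s_0,v')$. Define
$$\mathcal H:=\{(x,v)\in\mathcal G_R:\ v\in J\times\{v'\}\},\qquad \Theta(x,v):=\Big(x_1,\frac{f_{v^0}(x)}{\varepsilon_1}\Big).$$
Let $N(v',J)$ be the number of cells that meet $\mathcal H$.

If $(x,v),(y,u)\in\mathcal H$ lie in one cell, then (3.1) and Lemma 3.2 give
$$f_{v^0}(y)-f_{v^0}(x)\ge(v_1-s_0)(y_1-x_1)-\rho\sum_l|y_l-x_l|^{1+\nu_l}\ge-Ch.$$
The same holds with the two points interchanged. Since $h/\varepsilon_1=\delta_1$, the part of $\mathcal H$ in any one cell has an image of diameter at most $C\delta_1$. Consequently, the closed $\delta_1$-neighborhood of $\Theta(\mathcal H)$ has area at most $C\delta_1^2N(v',J)$.

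*Step 3: segments in many directions.* Put $E_{v'}=\{s:(s,v')\in E\}$. Let $s\in E_{v'}\cap J$ and $v=(s,v')$. At the points appearing in (3.3), we have $f_{v^0}(x)=c_v+(s-s_0)x_1$. Hence $\Theta(\mathcal H)$ contains the graph over $I_v$ of an affine function with slope $(s-s_0)/\varepsilon_1\in[0,1]$.

These slopes form a set of measure $|E_{v'}\cap J|/\varepsilon_1$. A maximal $\delta_1$-separated subset therefore has at least $|E_{v'}\cap J|/(2\varepsilon_1\delta_1)$ elements. Lemma 3.3 and Step 2 yield
$$|E_{v'}\cap J|\le C\eta^{-2}\varepsilon_1\delta_1^2\log(e/h)\,N(v',J). \tag{3.4}$$

*Step 4: summation.* Sum (3.4) over a partition of $\mathbb R$ into intervals $J$, and integrate in $v'$. A given cell is counted for at most $C$ intervals, and only when $v'$ lies in a box of volume $C\prod_{l\ge2}\varepsilon_l$. Using $\varepsilon_1\delta_1=h$, we conclude that
$$|E|\le C\eta^{-2}\delta_1^2\log(e/h)\prod_{l=1}^n\frac{\varepsilon_l}{\delta_l}=C\eta^{-2}\,h^{1-\sum_{l\ge2}\vartheta_l}\log(e/h).$$
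By (3.2), the right-hand side tends to zero as $h\downarrow0$. ∎

A slightly larger exponent also gives the Morse–Sard property.

**Proposition 3.5 (Generic Morse–Sard property).** If $\nu>1-2/(n+1)$, then for almost every $v$ the stationary values of $f_v$ form a null set.

*Proof.* Take all $\nu_i=\nu$. If $(x,v)$ and $(y,v)$ lie in one cell, then (3.1) gives $|f_v(x)-f_v(y)|\le Ch$. Hence the compact set $\{(v,f_v(x)):(x,v)\in\mathcal G_R\}\subset\mathbb R^{n+1}$ has measure at most
$$Ch\prod_l\frac{\varepsilon_l}{\delta_l}=Ch^{1-n(1-\nu)/(1+\nu)}.$$
The exponent is positive, so this set is null. Apply Fubini's theorem and let $R\to\infty$. ∎

## 4 Projected subgradient algorithms for paraconvex optimization

We treat the normalized method of [18] together with the unnormalized method.

> **Algorithm 1 (PSM for the tilted problem).** Given $x_0\in X$, a tilt $v$ and step-sizes $\alpha_k>0$, choose $\zeta_k\in\partial f(x_k)-v$ and use one of the following updates throughout:
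>
> **(N)** $\ x_{k+1}=\operatorname{proj}_X\big(x_k-\alpha_k\zeta_k/\|\zeta_k\|\big)$;
>
> **(U)** $\ x_{k+1}=\operatorname{proj}_X\big(x_k-\alpha_k(\zeta_k+\xi_k)\big)$.

If $\zeta_k=0$ in (N), the sequence stays at the stationary point $x_k$ from then on. In (U), the vectors $x_k,\zeta_k$ are measurable with respect to a filtration $\mathcal F_k$, and
$$\mathbb E[\xi_k\mid\mathcal F_k]=0,\qquad \mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le\sigma^2.$$
For (N), and for (U) with $\xi_k=0$, the words "almost surely" below can be omitted. The step-sizes are deterministic and satisfy
$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^{1+\nu}<\infty. \tag{4.1}$$

### 4.1 Cluster points

The next lemma holds for every tilt and every $\nu$. It adapts the Moreau envelope argument of [8], using a high-order envelope as in [13]. See [11] for related stochastic estimates.

**Lemma 4.1 (Cluster set).** Assume (4.1). Almost surely on the event that $\{x_k\}$ is bounded, its cluster points form a continuum of stationary points on which $f_v$ is constant.

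*Proof.* Fix an integer $R$ such that $X$ meets the ball of radius $R$, and put $Y=\{x\in X:\|x\|\le R+1\}$. Define
$$\varphi(x):=\min_{y\in Y}\big\{f_v(y)+\rho\|x-y\|^{1+\nu}\big\},\qquad G:=f_v-\varphi.$$
The function $\varphi$ is bounded below on $\mathbb R^n$, and $G$ is nonnegative and Lipschitz on $Y$. If $x\in X$, $\|x\|\le R$ and $G(x)=0$, then $x$ locally minimizes $f_v+\rho\|\cdot-x\|^{1+\nu}$ over $X$. The added term is $C^1$ with zero gradient at $x$, so $x$ is stationary.

We may assume $\zeta_k\neq0$ in (N). Write both updates as $x_{k+1}=\operatorname{proj}_X(x_k-t_kg_k)$, with $g_k=\zeta_k$ in (N) and $g_k=\zeta_k+\xi_k$ in (U). While $\|x_k\|\le R$, there are constants $c,C>0$ such that
$$t_k\ge c\alpha_k,\qquad \mathbb E[\|g_k\|\mid\mathcal F_k]\le C,\qquad \mathbb E[\|t_kg_k\|^2\mid\mathcal F_k]\le C\alpha_k^2. \tag{4.2}$$

Let $y_k$ be a measurably chosen minimizer in the definition of $\varphi(x_k)$, and put $a_k=x_k-y_k$. By (2.1),
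$$\langle\zeta_k,a_k\rangle\ge f_v(x_k)-f_v(y_k)-\rho\|a_k\|^{1+\nu}=G(x_k).$$
Nonexpansiveness of the projection gives $\varphi(x_{k+1})\le f_v(y_k)+\rho\|a_k-t_kg_k\|^{1+\nu}$. Now apply Fact 2.2, noting that $\|a_k\|\le2R+1$ and that $G(x_k)=0$ if $a_k=0$. After changing the constants, we obtain
$$\mathbb E[\varphi(x_{k+1})\mid\mathcal F_k]\le\varphi(x_k)-c\,t_kG(x_k)+C\alpha_k^{1+\nu}.$$

Apply Fact 2.3 to the process stopped when $\|x_k\|$ first exceeds $R$. Almost surely on $\{\sup_k\|x_k\|\le R\}$, the sequence $\varphi(x_k)$ converges and $\sum t_kG(x_k)<\infty$.

Put $d_k=\|x_{k+1}-x_k\|\le t_k\|g_k\|$. By (4.2) and Fact 2.3 applied to partial sums, on the same event we have
$$\sum_kG(x_k)d_k<\infty,\qquad\sum_kd_k^2<\infty.$$
Since $|G(x_{k+1})^2-G(x_k)^2|\le C(G(x_k)d_k+d_k^2)$, the sequence $G(x_k)$ converges. Its limit is zero because $\sum t_k=\infty$.

Thus every cluster point is stationary, and $f_v(x_k)=\varphi(x_k)+G(x_k)$ converges. Fact 2.4 gives connectedness. Taking the union over $R$ completes the proof. ∎

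### 4.2 Convergence of the iterates

**Theorem 4.2 (Generic convergence of PSMs).** Let Assumption 3.1 hold with $\nu>1-2/n$. There is a null set $\mathcal N\subset\mathbb R^n$, depending only on $f$ and $X$, with the following property. For every $v\notin\mathcal N$, every starting point, every choice of subgradients and all step-sizes satisfying (4.1), Algorithm 1 converges to a stationary point of $f_v$, almost surely on the event that its iterates are bounded.

*Proof.* Let $\mathcal N$ be the set of exceptional tilts, which is null by Theorem 3.4. For $v\notin\mathcal N$, the continuum in Lemma 4.1 is a single point. ∎

Boundedness is automatic if $X$ is compact. The limit $\bar x$ is nearly stationary for the original problem, since $\operatorname{dist}(0,\partial f(\bar x)+N_X(\bar x))\le\|v\|$.

The ambient dimension plays no role when the nonconvexity is confined to a few directions.

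**Corollary 4.3 (Low-dimensional nonconvexity).** Let $f(x)=f_0(x)+g(Ax)$, where $f_0$ is finite and convex, $g$ is finite and $\nu$-paraconvex on the whole space, and $A$ has rank $d$. If $\nu>1-2/(d+1)$, the conclusion of Theorem 4.2 holds for every $n$.

*Proof.* Rotate coordinates so that $Ax$ depends only on $x_1,\dots,x_d$. Since $\partial f(x)\subseteq\partial f_0(x)+A^T\partial g(Ax)$, inequality (3.1) holds for some $\rho$, with $\nu_i=\nu$ for $i\le d$ and $\nu_i=1$ otherwise. Then $\sum_i\vartheta_i=d(1-\nu)/(1+\nu)<1$. Apply Theorem 3.4 and Lemma 4.1. ∎

**Corollary 4.4 (Other step-sizes and methods).** For almost every $v$, the following statements hold.

(a) Let $X=\mathbb R^n$ and $\nu>1-2/(n+1)$. Every bounded noiseless run of (U) with $\alpha_k\to0$ and $\sum\alpha_k=\infty$ converges to a stationary point.

(b) Let $\nu>1-2/n$, $p>1$ and $\gamma>0$. Every bounded sequence in $X$ with
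$$x_{k+1}\in\operatorname*{argmin}_{x\in X}\{f_v(x)+\gamma\|x-x_k\|^p\}$$
converges to a stationary point.

*Proof.* (a) By (2.1), $f_v$ is Clarke regular, and hence path differentiable [10, Lemma 5.4]. By Proposition 3.5, it is constant on each connected component of its stationary set. For a path differentiable function with this property, bounded subgradient sequences with vanishing nonsummable steps have convergent values and stationary cluster points [3]. Now apply Fact 2.4 and Theorem 3.4.

(b) The values decrease and $\sum\|x_{k+1}-x_k\|^p<\infty$. The optimality condition gives $(x_{k+1},v_k)\in\mathcal G$ with $v_k\to v$, so all cluster points are stationary. Again apply Fact 2.4 and Theorem 3.4. ∎

## 5 Sharpness of the thresholds

**Theorem 5.1 (Persistent nonconvergence).** Let $n\ge3$, $0<\nu<1-2/n$ and $X=\mathbb R^n$. There are a function $\tilde f$, an open cube $\tilde W$ centered at the origin and a nonempty open set $\tilde P$ with the following properties.

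(a) The function $\tilde f$ is the sum of a strongly convex quadratic and a compactly supported $C^{1,\nu}$ function. In particular, it is coercive and $\nu$-paraconvex.

(b) Let the tilt lie in $\tilde W$, outside a fixed countable union of hyperplanes. Let $x_0\in\tilde P$, $0<\alpha_k\le1/(k+1)$ and $\sum\alpha_k=\infty$. Then the iterates of (N), and those of (U) with $\xi_k=0$, are bounded and do not converge.

The iterates will pass through nested cylinders parallel to the last axis. In each cylinder they make an excursion of fixed length. They are then routed to a subcylinder determined by the next digits of the tilt.

### 5.1 The self-similar frame

Since $n\nu+1<n-1$, we can choose integers $M\ge3$ and $m$ with
$$m>M^\nu,\qquad m^nM\le(M-1)^{n-1}. \tag{5.1}$$
Put
$$\lambda:=\frac1{mM},\qquad D:=\operatorname{diag}\Big(\frac1M,\dots,\frac1M,1\Big),\qquad Z:=[-1,1]^{n-1}\times\mathbb R,\qquad W:=(0,1)^n.$$
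Divide $W$ by a grid with mesh $1/m$ in the first $n-1$ coordinates and mesh $\lambda$ in the last. Its $m^nM$ open cells have the form
$$W_a=v_a+\lambda D^{-1}W,\qquad a\in\mathcal A.$$
By (5.1), there are maps $S_ax=z_a+Dx$, with $z_a\in\mathbb R^{n-1}\times\{0\}$, such that the cylinders $Z_a:=S_aZ$ are pairwise disjoint and lie in $\operatorname{int}Z$.

**Definition 5.2.** A $C^1$ function $H$ *guides* a box $B$ into a box $B'$ *with margin* $\kappa$ if:

- **(G1)** $\nabla H\ne0$ on the closure of $B\setminus B'$;
- **(G2)** for $x\in B\setminus B'$ and each $i$, we have $\partial_iH(x)\ge0$ when $x$ is within $\kappa$ of the upper $i$-th face of $B$, and $\partial_iH(x)\le0$ when $x$ is within $\kappa$ of the lower one.

By (G2), a step of length at most $\kappa$ from $x\in B\setminus B'$ in the direction $-\nabla H(x)$ ends in $B$.

### 5.2 A network that sorts the tilts

**Lemma 5.3 (Sorting network).** There are $r\in(0,\frac14]$, $\Lambda>0$, constants $c_a$, a function $F\in C^\infty(\mathbb R^n)$ and, for each $a\in\mathcal A$, a finite sequence of at least two boxes in $Z$, called *route $a$*, with the following properties. Put
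$$\Psi(x):=(x_1-3)^2+\Lambda\sum_{i\ge2}x_i^2,\qquad P:=[-1,-1+r]\times[-r,r]^{n-1},\qquad\kappa:=\frac r{2M}.$$

(a) $F=\Psi$ outside $\operatorname{int}Z$, and $F(S_ax)=c_a+\langle v_a,Dx\rangle+\lambda\Psi(x)$ for $x\in Z$.

(b) Nonconsecutive boxes of route $a$ are disjoint. Its first box contains $P$, and its other boxes miss $P$. Its last box meets $\bigcup_bZ_b$ exactly in $S_aP$, and its other boxes miss $\bigcup_bZ_b$. Some two consecutive boxes intersect in a subset of $\{x_n\ge\frac34\}$.

(c) For $w\in W_a$, the function $F_w=F-\langle w,\cdot\rangle$ guides each box of route $a$ into the next, and the last box into $S_aP$, with margin $\kappa$.

*Proof.* *Step 1: a tree.* The cell containing $w$ can be identified by a binary decision tree with one leaf per cell. Each test compares one coordinate $w_p$ with a grid value $\theta$. We embed a subdivision of this tree, with an initial stem, using axis-parallel edges oriented away from the root. We require the following.

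- The root is $o=(-1,0,\dots,0)$, and the leaf of $W_a$ is $S_ao$. Each of these points has one incident edge, with direction $e_1$. The rest of the tree lies in $O:=\operatorname{int}Z\setminus\bigcup_aZ_a$.
- At an inner vertex $u$, the outgoing edges are parallel to one axis $p$, which differs from the axis $q$ of the incoming edge.
- If $u$ carries the test $(p,\theta)$, its outgoing edges have direction $e_p$ for the outcome $w_p>\theta$ and $-e_p$ for $w_p<\theta$. We set $\theta_u=\theta$. Every other inner vertex has one outgoing edge, and we set $\theta_u=-1$ or $\theta_u=1$ according as its direction is $e_p$ or $-e_p$.
- Some vertex before the first test has last coordinate $1$. Between each leaf and the last test preceding it, there are edges parallel to each of the axes $2,\dots,n$.

Such an embedding exists. The set $O$ is open and connected, and since $n\ge3$ it remains so after finitely many segments are deleted. Any two points of a connected open set are joined by a simple axis-parallel polygon. We can therefore place the prescribed small pieces first and connect them one after another.

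*Step 2: wells and boxes.* A *well* is a smooth function on a compact interval whose derivative is at most $-2$ on the left quarter and at least $2$ on the right quarter.

Let $r$ be small and put $\Lambda=3/(\lambda r)$. Then $\Lambda(s-s_0)^2$ is a well on $[s_0-r,s_0+r]$, which we call *standard*. The expression prescribed on $Z_a$ in (a) is separable, say $c_a+\sum_i\psi_{a,i}(x_i)$. For $i\ge2$, the function $\psi_{a,i}$ is a well on the $i$-th side of $S_aP$. Indeed, on the outer quarters its derivative has the required sign and has absolute value at least $\lambda\Lambda r-1=2$.

We assign to each vertex $u$ a box $C_u=\prod_iI_{u,i}$, with wells $\omega_{u,i}$ on its sides. At the root take $C_o=P$, with standard wells for $i\ge2$. At the leaf $S_ao$ take $S_aP$, with the wells $\psi_{a,i}$ for $i\ge2$.

An inner vertex $u$ reached along axis $q$ inherits its parent's intervals and wells for $i\neq q$. In coordinate $q$ it receives the standard well centered at $u_q$, with one exception. If $q\ge2$ and the incoming edge is the last edge parallel to axis $q$ on the path to $S_ao$, then $u$ receives $\psi_{a,q}$ on the $q$-th side of $S_aP$. Such an edge comes after the last test, so the rule is unambiguous.

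The two ends of each edge $e=(u,u')$ now have the same intervals and wells in all coordinates transversal to $e$. Hence $B_e:=\operatorname{conv}(C_u\cup C_{u'})$ is a box.

For small $r$, all edges are longer than $4r$. Moreover, boxes of edges without a common vertex are disjoint, and boxes of edges with a common vertex $u$ intersect in $C_u$. Let route $a$ consist of the boxes along the path from $o$ to $S_ao$. For small $r$, property (b) holds.

*Step 3: the function.* Let $e=(u,u')$ have direction $e_p$. Choose a smooth function $g_e$ on the $p$-th side of $B_e$ such that:

- $g_e(s)=\theta_us$ on $I_{u,p}$;
- $g_e'\le\theta_u$ up to and including the left endpoint of $I_{u',p}$;
- $g_e-\omega_{u',p}$ is constant on $I_{u',p}$.

This is possible because $\theta_u\ge-1$, while the well has derivative at most $-2$ at its left endpoint. For direction $-e_p$, use the mirror conditions, with $g_e'\ge\theta_u$.

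The end edges need two modifications. On the root edge, put $\theta_o=-1$ and replace the first condition by $g_e(s)=(s-3)^2$ near $s=-1$. On the edge ending at $S_ao$, replace the last two conditions by the following: $g_e'\le v_{a,1}$, and $g_e-\psi_{a,1}$ is constant near and beyond the leaf. This is possible since $\psi_{a,1}'<v_{a,1}$ there and $\theta_u=-1<v_{a,1}$.

At an inner vertex $u$, with incoming axis $q$ and outgoing axis $p$, choose two more smooth functions on $\mathbb R$:

- a function $b_u\ge0$, supported within $2r$ of $u_p$, with $b_u'=\omega_{u,p}'-\theta_u$ on $I_{u,p}$;
- a monotone function $\chi_u$ with values in $[0,1]$, which equals $1$ on the half-line from which the incoming edge approaches $I_{u,q}$, and equals $0$ beyond the first quarter of $I_{u,q}$ that this edge enters.

On $B_e\setminus C_{u'}$, define
$$F(x)=\gamma_u+g_e(x_p)+\sum_{i\ne p}\omega_{u,i}(x_i)+\chi_u(x_q)b_u(x_p). \tag{5.2}$$
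For the root edge, the last term is omitted and $\gamma_o=0$. The formulas for two edges leaving the same vertex agree on $C_u$, and their profiles $g_e$ form one smooth function.

Let $e^-$ be the edge entering $u$. Near $C_u$, the formulas for $e^-$ and $e$ are both, up to additive constants, restrictions of
$$g_e(x_p)+g_{e^-}(x_q)+\sum_{i\ne p,q}\omega_{u,i}(x_i)+\chi_u(x_q)b_u(x_p).$$
For $e$, this holds because $g_{e^-}-\omega_{u,q}$ is constant on $I_{u,q}$. For $e^-$, it holds because $\chi_u=1$ on $B_{e^-}\setminus C_u$ and $g_e+b_u-\omega_{u,p}$ is constant on $I_{u,p}$. We choose the constants $\gamma_u$ successively so that the formulas match.

Near the root face, (5.2) equals $\Psi$. Near a leaf face it equals $c_a+\sum_i\psi_{a,i}$ for some constant, which defines $c_a$. Thus (5.2) and (a) prescribe a function on a closed set, and this function is locally the restriction of a smooth function. A partition of unity extends it to $F\in C^\infty(\mathbb R^n)$.

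*Step 4: verification of (c).* Let $w\in W_a$ and let $e=(u,u')$ lie on the path to $S_ao$. Suppose that $e$ has direction $e_p$ and its predecessor has direction $e_q$. The other orientations are symmetric, because the argument uses only $|w_i|<1$ and the outcome of the comparison with $\theta_u$. We have $w_p>\theta_u$, and $g_e'-w_p<0$ on the closure of $B_e\setminus C_{u'}$.

For $i\ne p,q$, condition (G2) follows from the definition of a well. In coordinate $q$,
$$\partial_qF_w=\omega_{u,q}'+\chi_u'b_u-w_q.$$
This is negative on the left quarter of $I_{u,q}$, where $\chi_u'\le0$. It is positive on the right quarter, where $\chi_u'=0$. On the left quarter of $I_{u,p}$,
$$\partial_pF_w=\chi_u\omega_{u,p}'+(1-\chi_u)\theta_u-w_p<0.$$
All these quarters have length at least $\kappa$. The upper $p$-th face of $B_e$ is more than $\kappa$ away from $B_e\setminus C_{u'}$. This proves (G2).

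For (G1), either $x_q$ lies in the left quarter of $I_{u,q}$, in which case $\partial_qF_w<0$, or $\chi_u(x_q)=0$, in which case $\partial_pF_w=g_e'-w_p<0$.

On the root edge there is no product term. There the transversal wells and the inequality $g_e'-w_1<0$ give both conditions directly. ∎

### 5.3 Proof of Theorem 5.1

*Step 1: the objective.* Let $\beta\in C_c^\infty(\mathbb R)$ equal $1$ on a neighborhood of the last coordinates of all boxes in Lemma 5.3. Put $\Phi(x):=\beta(x_n)(F-\Psi)(x)$, a smooth function with compact support in $Z$. For a word $\mathbf a=(a_1,\dots,a_j)$, write $S_{\mathbf a}=S_{a_1}\circ\dots\circ S_{a_j}$. Define
$$f:=\Psi+\sum_{j\ge0}\phi_j,\qquad \phi_j:=\lambda^j\sum_{\mathbf a\in\mathcal A^j}\Phi\circ S_{\mathbf a}^{-1}. \tag{5.3}$$
The summands of $\phi_j$ have disjoint supports. Therefore
$$\|\phi_j\|_\infty\le C\lambda^j,\qquad\|\nabla\phi_j\|_\infty\le Cm^{-j},\qquad\|\nabla^2\phi_j\|_\infty\le Cm^{-j}M^j.$$
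It follows that the $\nu$-Hölder seminorm of $\nabla\phi_j$ is at most $C(M^\nu/m)^j$. This is summable by (5.1), so $f-\Psi$ is a compactly supported $C^{1,\nu}$ function.

Work from now on in the interior of the region where $\beta(x_n)=1$, which every $S_a$ preserves. Outside $\bigcup_a\operatorname{int}Z_a$, the functions $f$ and $F$ have the same values and gradients. For $x\in Z$, Lemma 5.3(a) gives $f(S_ax)=c_a+\langle v_a,Dx\rangle+\lambda f(x)$. Hence, for $v\in W_a$,
$$f_v(S_ax)=\text{const}+\lambda f_w(x),\qquad w:=\lambda^{-1}D(v-v_a)\in W. \tag{5.4}$$

*Step 2: an infinite route.* Let $v\in W$ have only irrational coordinates. Put $w_0=v$. Recursively, let $a_{j+1}$ be the index with $w_j\in W_{a_{j+1}}$, and put $w_{j+1}=\lambda^{-1}D(w_j-v_{a_{j+1}})$. Irrationality ensures that no $w_j$ lies on the grid.

Call the image of route $a_{j+1}$ under $S_{(a_1,\dots,a_j)}$ *generation $j$*. Concatenating the generations gives a bounded sequence of boxes $B_0,B_1,\dots$. By Lemma 5.3(b), nonconsecutive boxes are disjoint.

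The matrix $D$ is positive and diagonal, so (5.4) preserves the signs of partial derivatives. By Lemma 5.3(c), $f_v$ guides each box of generation $j$ into its successor with margin $\kappa M^{-j}$.

*Step 3: the iterates follow the route.* Suppose $x_0\in P$ and $x_{k+1}=x_k-t_k\nabla f_v(x_k)$ with $t_k>0$. Suppose also that
$$\|x_{k+1}-x_k\|\le\frac{\kappa}{k+1}\qquad\text{whenever }x_k\in\textstyle\bigcup_sB_s. \tag{5.5}$$
We show by induction that $x_k$ lies in some box, and that $x_{k+1}\in B_{s_k}$, where $s_k$ is the largest index with $x_k\in B_{s_k}$.

Assume this holds for all earlier steps. Since nonconsecutive boxes are disjoint, the index has increased by $0$ or $1$ at each step. The iterates have therefore visited, in order, every intersection $B_s\cap B_{s+1}$ with $s<s_k$.

If $B_{s_k}$ belongs to generation $j$, the last coordinate has thus traveled $j$ times from $[-\frac14,\frac14]$ to $[\frac34,\infty)$ and back. By (5.5),
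$$j\le\kappa\sum_{i=1}^k\frac1i\le2\kappa\log(k+1).$$
Since $2\kappa\log M\le1$, this gives $M^j\le k+1$. The next step therefore has length at most $\kappa M^{-j}$, and (G2) yields $x_{k+1}\in B_{s_k}$. This completes the induction.

Suppose now that all cluster points of $\{x_k\}$ are stationary. By (G1), the index $s_k$ cannot be eventually constant. The sequence then passes through every generation, and its last coordinate does not converge.

*Step 4: rescaling.* Let $L\ge1$ bound $\|\nabla f_v\|$ on $\{x\in Z:\beta(x_n)=1\}$ for all $v\in W$, and let $\bar v$ be the center of $W$. Define
$$\tilde f(x):=\frac{f_{\bar v}(\kappa x)}{\kappa L},\qquad\tilde W:=\frac{W-\bar v}{L},\qquad\tilde P:=\frac{\operatorname{int}P}{\kappa}.$$
Property (a) follows from Step 1 and Fact 2.1.

For $u\in\tilde W$ and $v=\bar v+Lu$, we have $\nabla\tilde f_u(x)=\nabla f_v(\kappa x)/L$. Exclude the countably many hyperplanes on which $v$ has a rational coordinate. If $\{\tilde x_k\}$ is a run as in (b), then $x_k=\kappa\tilde x_k$ satisfies (5.5) for either update.

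By Step 3 the run is bounded. Its step-sizes satisfy (4.1), so its cluster points are stationary by Lemma 4.1. Step 3 now shows that it does not converge. ∎

### 5.4 Convergence without the Morse–Sard property

The last example shows that the exponent in Proposition 3.5 cannot be lowered. It also shows that Theorem 4.2 is not a consequence of a generic Sard or KL property.

**Example 5.4.** Let $n\ge2$ and $0<\nu<1-2/(n+1)$. There is a compactly supported $C^{1,\nu}$ function $f$ such that, for every $v\in[0,1]^n$, the critical values of $f_v$ contain an interval.

To construct it, choose integers $M\ge3$ and $m>M^\nu$ with $7m^{n+1}M\le(M-1)^n$. Put $\lambda=1/(mM)$ and $Q=[-1,1]^n$. Place $(M-1)^n$ disjoint translates of $Q/M$ on a regular grid in $\operatorname{int}Q$. Order them so that consecutive centers differ in one coordinate only, and by at most $3/M$.

For each $b\in\{0,\frac1m,\dots,\frac{m-1}m\}^n$, reserve $7mM$ consecutive cubes $z_{b,l}+Q/M$. Let $\Phi$ be smooth, supported in $Q$, and equal to $\langle b,x\rangle+4l\lambda$ on the cube indexed by $(b,l)$. Define $f$ by (5.3), with $\Psi=0$ and the maps $x\mapsto z_{b,l}+x/M$. The same estimates show that $f$ is $C^{1,\nu}$.

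Write $v=b+w/m$ with $w\in[0,1]^n$. For $x\in Q$,
$$f_v(z_{b,l}+x/M)=o_l+\lambda f_w(x),\qquad o_l:=4l\lambda-\langle w,z_{b,l}\rangle/m,$$
and $\lambda\le o_{l+1}-o_l\le7\lambda$. Thus, for every closed interval $J$ of length at least $7$, the set $\bigcup_l(o_l+\lambda J)$ is again an interval of length at least $7$.

Iterate this identity, and write $o^{(j)}_l$ for the offsets at level $j$. Every sequence $l_0,l_1,\dots$ determines nested cubes, and on the $j$-th of them $\|\nabla f_v\|\le Cm^{-j}$. Their common point is therefore critical, with value $\sum_j\lambda^jo^{(j)}_{l_j}$. For each $j$, these values are $C\lambda^j$-dense in some interval of length $7$. They form a compact set, which consequently contains such an interval. ∎

For $\max\{0,1-2/n\}<\nu<1-2/(n+1)$, each of these functions $f_v$ violates the Morse–Sard property. Each also violates the KL inequality at some point, since critical values accumulate from above on a compact set. Theorem 4.2 nevertheless gives convergence of bounded runs for almost every $v$.

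## 6 Concluding remarks

For $\nu>1-2/n$, an arbitrarily small random tilt makes bounded runs of PSMs converge under the step-size condition (4.1), with no error bound and no restriction on the starting point. For $\nu<1-2/n$, nonconvergence can survive both a random tilt and a perturbation of the starting point.

These results complement those of [18]. An error bound and a good initialization give rates of approach to the global minimizers. Theorem 4.2 needs neither assumption, but it gives no rate, and its limit is a stationary point of the tilted problem that need not be a minimizer.

We have not settled the endpoint $\nu=1-2/n$ for $n\ge3$. There the estimate in Theorem 3.4 no longer tends to zero, and the packing condition (5.1) cannot be met.
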